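# Sharp Limits on the Global Convergence of the Newton-like *S*-iteration Process

Claude

*Autonomous unpublished manuscript*

**Abstract** The S-iteration process of Newton–Kantorovich like is known to converge semilocally for every parameter sequence in $]0,1[$. We study how far this can be made global for complex polynomials. If the parameters omit an interval, however short, the process fails on an open set of polynomials and starting points in every sufficiently large degree. This obstruction is sharp for independent, identically distributed parameters: if their law charges every interval, then almost every sequence gives convergence on an open set of full measure in every degree. The word "full measure" cannot be strengthened to cover every polynomial, since for uniformly distributed parameters we construct a polynomial which almost surely has an open set of bad starting points. We also give a polynomial diffeomorphism of $\mathbb R^2$ for which every parameter sequence fails from every point outside a disc.

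**Keywords** Newton's method · S-iteration process · General convergence · Random iteration

**Mathematics Subject Classification** 65H04 · 65J15 · 37F10 · 37H15

## 1 Introduction

Theorems of Kantorovich type [1] guarantee the convergence of a Newton-like method when the starting point is good enough. When the method has free parameters, it is natural to ask whether some choice of them removes this restriction.

In [2], Sahu, Yao, Singh and Kumar have studied a Newton-like version of the S-iteration process of [3,4]. Each iteration consists of a Newton step damped by a factor $\alpha_n\in\,]0,1[$, followed by a full Newton step. Their semilocal and local theorems [2, Theorems 4.2 and 5.1] hold for every sequence $\{\alpha_n\}$. In [5], Gdawiec, Kotarski and Lisowska have explored the global behaviour of related processes experimentally.

Smale [6] asked for root-finding methods that are *generally convergent*, that is, convergent for an open dense set of polynomials and starting points. In [7], McMullen has proved that, in degree at least four, this is impossible for the iteration of one rational map depending rationally on the coefficients. His theorem excludes constant and periodic sequences $\{\alpha_n\}$, but it does not apply to general ones. The attracting cycles known for the relaxed Newton's method [8,9], the Weierstrass method [10] and the Ehrlich–Aberth method [11] also concern a single map.

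On the other hand, Sumi [12] has shown that varying the parameter can overcome McMullen's obstruction. He draws the step sizes of the relaxed Newton's method independently and uniformly from a complex disc $|\lambda-1|\le r$, $1/2<r<1$. The iterates then converge to a zero almost surely, for every polynomial and every noncritical starting point. His result does not cover the S-iteration process, whose parameters are real and whose every second step is undamped.

The purpose of this paper is to find the limits of global convergence for this process. We prove the following.

1. If the parameters omit an interval of length $\delta$, then general convergence fails in every degree $d\ge C\delta^{-49}$. One open set of polynomials and starting points defeats all such sequences, including random and adaptive ones (Theorem 4.1).
2. For independent, identically distributed (i.i.d.) parameters, this is the only obstruction to general convergence (Theorem 5.2). If the law has full support and no atoms, then almost sure convergence from every admissible point holds exactly for the polynomials without a zero-free axis of symmetry (Theorem 5.1).
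3. For uniformly distributed parameters, such an axis can attract an open set (Theorem 6.1). Thus the analogue of Sumi's theorem is false, even for almost every starting point.

Sections 2 and 3 contain definitions and known results. Sections 4, 5 and 6 prove the three statements. Section 7 shows by examples that a dense, even equidistributed, sequence can fail, and that in the real plane all sequences can fail.

## 2 Newton Methods

For an equation $F(x)=0$, the process of [2, Algorithm 4.1] is

$$y_n=x_n-F_{x_n}'^{-1}F(x_n),\quad z_n=(1-\alpha_n)x_n+\alpha_ny_n,\quad x_{n+1}=z_n-F_{z_n}'^{-1}F(z_n),\quad n\in\mathbb N_0.\tag{1}$$

Let $F=p$ be a nonconstant complex polynomial. We regard $N(w)=w-p(w)/p'(w)$ as a rational map of $\widehat{\mathbb C}=\mathbb C\cup\{\infty\}$. Its set of finite poles is $P=\{w:p'(w)=0\ne p(w)\}$. For $\alpha\in[0,1]$, set

$$N_\alpha(w)=(1-\alpha)w+\alpha N(w),\qquad T_\alpha=N\circ N_\alpha .$$

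Then $z_n=N_{\alpha_n}(x_n)$ and $x_{n+1}=T_{\alpha_n}(x_n)$. The process *breaks down* if some $x_n$ or $z_n$ belongs to $P$. Otherwise it is *well defined*. We write $I_w$ for the segment from $w$ to $N(w)$, and $\mathcal P_d$ for the space of polynomials of degree $d$.

**Definition 2.1** A sequence $\{\alpha_n\}$ is *generally convergent in degree $d$* if (1) is well defined and converges to a zero of $p$ for all $(p,x_0)$ in a dense open subset of $\mathcal P_d\times\mathbb C$.

**Definition 2.2** A line $\ell\subset\mathbb C$ is a *zero-free axis* of $p$ if it contains no zero of $p$ and reflection in $\ell$ preserves the zeros with their multiplicities.

Affine changes of variable conjugate all the maps $N_\alpha$. Taking $\ell=\mathbb R$, we see that an orbit starting on a zero-free axis stays on it, so it cannot converge to a zero.

## 3 Preliminaries

We denote open and closed discs by $B_r(x)$ and $B_r[x]$, and the closed $r$-neighbourhood of a set $E$ by $E^r$. The letters $c,C$ denote positive absolute constants which may change from line to line.

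**Lemma 3.1** *Let $p$ have degree $d$ and at least two distinct zeros. Then we have the following:*

(i) *The fixed points of $N$ are the zeros of $p$, which are attracting, and $\infty$, which has multiplier $d/(d-1)$. Every $N_\alpha$ is nonconstant.*

(ii) *There is a union $V\subset\mathbb C\setminus P$ of open discs centred at the zeros such that every orbit of* (1) *entering $V$ stays there and converges to a zero.*

(iii) *There are $R>0$ and $\kappa<1$ such that $P\subset B_{R/5}(0)$ and $|w|/5\le|T_\alpha(w)|\le\kappa|w|$ for $|w|\ge R$ and $\alpha\in[0,1]$.*

*Proof* A zero of multiplicity $k$ has multiplier $1-1/k$, and $N(w)/w\to1-1/d$ at infinity. Each $N_\alpha$ fixes two distinct zeros. This gives (i).

On a small disc about a zero $\zeta$, we have $|N(w)-\zeta|\le\theta|w-\zeta|$ with $\theta<1$. By convexity the same bound holds for $T_\alpha$, which gives (ii).

Part (iii) follows because $T_\alpha(w)/w\to(1-\alpha/d)(1-1/d)$ at infinity, uniformly in $\alpha$. □

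Let $\mathcal B=\bigcup_{k\ge0}N^{-k}(V)$ be the union of the Newton basins of the zeros.

**Lemma 3.2** *Let $p$ be as in Lemma 3.1. If $U$ is a connected open set disjoint from $\mathcal B$, then $U\cap N(U)=\emptyset$.*

*Proof* The iterates of $N$ omit $V$ on $U$. By Montel's theorem, $U$ lies in a Fatou component $\Omega$. If $U$ meets $N(U)$, then $\Omega$ is invariant.

An invariant Fatou component is an attracting basin, a parabolic basin, a Siegel disc or a Herman ring [13, Theorem 16.1]. The second and third cases require an indifferent fixed point, and $N$ has none. The fourth is excluded by Shishikura's theorem [14] that the Julia set of the Newton map of a polynomial is connected. Hence $\Omega\subset\mathcal B$, a contradiction. □

For random parameters, $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on $\alpha_0,\dots,\alpha_{k-1}$.

**Lemma 3.3** (see [15])

(i) *For an event $A$ determined by $\{\alpha_n\}$, we have $\mathbb P_k(A)\to\mathbf 1_A$ almost surely.*

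(ii) *If $\xi_k$ is a measurable function of $\alpha_0,\dots,\alpha_{k+1}$ and $\sup_k\mathbb E\xi_k^2<\infty$, then $\sum_{k<n}(\xi_k-\mathbb E_k\xi_k)=o(n)$ almost surely.*

Part (i) is Lévy's zero–one law. Part (ii) is the strong law for the two martingale difference sequences $\xi_k-\mathbb E_{k+1}\xi_k$ and $\mathbb E_{k+1}\xi_k-\mathbb E_k\xi_k$.

## 4 Divergence When the Parameters Omit an Interval

Fix $0\le a<b\le1$, and put $\delta=b-a$ and $\eta=\delta/48$. Let $\Delta$ be the triangle with vertices $v_j=e^{2\pi ij/3}$, $j\in\mathbb Z/3$. Removing the parameter interval $]a,b[$ from each side leaves three disjoint corners

$$E_j=\{v_j+t(v_{j+1}-v_j):0\le t\le a\}\cup\{v_{j-1}+t(v_j-v_{j-1}):b\le t\le1\}.$$

Let $E=E_0\cup E_1\cup E_2$. The Newton map of an affine function is constant, a device used for real functions in [16]. We therefore approximate $w-v_{j+1}$ near $E_j$. Runge's theorem would suffice for existence. To bound the degree, we follow the classical proof of the Bernstein–Walsh theorem [17].

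**Lemma 4.1** *There is a polynomial $p$ of degree less than $C\delta^{-49}$ such that, for each $j$,*

$$p'(w)\ne0\quad\text{and}\quad|N(w)-v_{j+1}|<\eta\qquad\text{for all }w\in E_j^{\eta}.\tag{2}$$

*Proof* We proceed in three steps.

**Step I** *A contour separating the corners.* Let $m_j=v_j+\frac{a+b}2(v_{j+1}-v_j)$. The rays from $0$ through the points $m_j$ divide $B_4(0)$ into three sectors $S_j\ni v_j$. Let $\Gamma$ be the union of their boundaries.

Let $t$ lie on the ray through $m_j$, and put $s=|t-m_j|$. The sides of $\Delta$ are at distance $1/2$ from $0$, and $|m_j|\le1$. Hence $\operatorname{dist}(t,E)\ge s/2$. Also $\operatorname{dist}(m_j,E)\ge3\delta/4$, so $\operatorname{dist}(t,E)\ge3\delta/4-s$. Averaging these bounds with weights $7/9$ and $2/9$ gives $\operatorname{dist}(t,E)\ge(\delta+s)/6$. Thus

$$\operatorname{dist}(t,E^{3\eta})\ge(\delta+|t-m_j|)/12.\tag{3}$$

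In particular, $E_j^{3\eta}\subset S_j\cap B_2(0)$.

**Step II** *A polynomial that is large on the contour.* Choose $w_0,\dots,w_n\in E^{2\eta}$ maximizing $\prod_{i<k}|w_i-w_k|$. Put $q(w)=\prod_i(w-w_i)$ and $\|q\|=\max_{E^{2\eta}}|q|$. By maximality, the Lagrange polynomials

$$l_i(w)=\frac{q(w)}{(w-w_i)q'(w_i)}$$

have modulus at most $1$ on $E^{2\eta}$. Hence $\|q\|\le4|q'(w_i)|$ for every $i$. Since $\sum_il_i=1$, at each $t$ some $|l_i(t)|$ is at least $1/(n+1)$. It follows that

$$h(t)=\log\frac{4(n+1)|q(t)|}{\eta\|q\|}$$

is positive and harmonic on $\mathbb C\setminus E^{3\eta}$.

The function $h(t)-(n+1)\log(|t|/2)$ is harmonic for $|t|\ge2$, including at infinity. By the minimum principle, $h\ge(n+1)\log2$ on $|t|=4$. Harnack's inequality and (3) give

$$|\nabla\log h(t)|\le\frac{24}{\delta+|t-m_j|}$$

on each ray. Integrating inward from $|t|=4$, we obtain

$$h\ge(n+1)(\delta/5)^{48}\log2\quad\text{on }\Gamma.\tag{4}$$

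**Step III** *Interpolation.* The formula

$$p(w)=\sum_j\frac1{2\pi i}\oint_{\partial S_j}(t-v_{j+1})\frac{q(t)-q(w)}{q(t)(t-w)}\,dt$$

defines a polynomial of degree at most $n$. For $w\in E_j^{2\eta}$, Cauchy's formula, (3) and (4) yield

$$|p(w)-(w-v_{j+1})|\le\frac C\delta\max_{t\in\Gamma}\frac{\|q\|}{|q(t)|}\le\frac{C(n+1)}{\delta^2}\,2^{-(n+1)(\delta/5)^{48}}.$$

This is at most $\eta^2/8$ when $n=\lceil C_1\delta^{-49}\rceil$ and the absolute constant $C_1$ is large. Cauchy's estimate then gives $|p'-1|\le\eta/8$ on $E_j^\eta$. On that set $|w-v_{j+1}|\le2$, so

$$|N(w)-v_{j+1}|=\frac{|(w-v_{j+1})p'(w)-p(w)|}{|p'(w)|}\le\frac{3\eta/8}{7/8}<\eta.\qquad\square$$

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $J\subset\,]0,1[$ be an open interval of length $\delta$, and let $d\ge C\delta^{-49}$. Then there is a nonempty open set $\mathcal U\subset\mathcal P_d$ such that, for every $p\in\mathcal U$, every $x_0\in B_{\delta/48}[1]$ and every sequence $\{\alpha_n\}$ in $[0,1]\setminus J$, the process* (1) *is well defined and*

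$$|x_{n+1}-x_n|>1\quad\text{for all }n\in\mathbb N_0.$$

*In particular, a sequence that is generally convergent in infinitely many degrees is dense in $[0,1]$.*

*Proof* Write $J=\,]a,b[$. Let $\mathcal U$ be the set of $p\in\mathcal P_d$ satisfying (2). It is open. It is nonempty because we may add a small multiple of $w^d$ to the polynomial of Lemma 4.1.

Suppose $x_n\in B_\eta[v_j]$. By (2), $y_n\in B_\eta[v_{j+1}]$. Hence $z_n$ is within $\eta$ of $v_j+\alpha_n(v_{j+1}-v_j)$. This point belongs to $E_j$ if $\alpha_n\le a$, and to $E_{j+1}$ if $\alpha_n\ge b$.

Applying (2) again, we find that $x_{n+1}$ lies in $B_\eta[v_{j+1}]$ or $B_\eta[v_{j+2}]$. Thus $|x_{n+1}-x_n|\ge\sqrt3-2\eta>1$, and induction completes the proof. □

## 5 Global Convergence Analysis

We now show that Theorem 4.1 is sharp. In the next two lemmas, $p$ has at least two distinct zeros.

Let $W$ be the set of points of $\mathbb C\setminus P$ from which some finite choice of parameters in $[0,1]$ leads into $V$ without breakdown. This set is open, and it contains $\mathcal B$ because $T_0=N$. The closed set $K=\widehat{\mathbb C}\setminus W$ plays a role similar to that of the kernel Julia set in [12]. It contains $P\cup\{\infty\}$ and no zero of $p$. By definition,

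$$N(I_x)\subset K\quad\text{and}\quad I_x\cap\mathcal B=\emptyset\qquad\text{for }x\in K\setminus(P\cup\{\infty\}).\tag{5}$$

In particular, $N(K)\subset K$.

**Lemma 5.1** *The set $K$ has empty interior.*

*Proof* Otherwise $K$ contains an open disc $D\subset\mathbb C\setminus P$. Consider

$$U=\bigcup_{0\le\alpha\le1}N_\alpha(D).$$

This set is open, since each $N_\alpha$ is nonconstant and holomorphic on $D$. It is connected, being a continuous image of $[0,1]\times D$. By (5), it is disjoint from $\mathcal B$. But $U$ contains both $D$ and $N(D)$, so it meets $N(U)$. This contradicts Lemma 3.2. □

**Lemma 5.2** *If $p$ has no zero-free axis, then $K=P\cup\{\infty\}$.*

*Proof* Suppose $x\in K\setminus(P\cup\{\infty\})$. We construct a zero-free axis.

**Step I** *An axis of symmetry.* Since $x$ is not a zero, $\gamma(t)=T_t(x)$ is a nonconstant rational function of $t$. Restrict $t$ to an open subinterval of $]0,1[$ on which $\gamma$ is finite, avoids $P$ and has nonzero derivative. By (5), $\gamma(t)\in K$. Therefore $v(t)=N(\gamma(t))-\gamma(t)\ne0$.

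Define $\Psi(t,s)=\gamma(t)+sv(t)$ for $0<s<1$. By (5) again, $N\circ\Psi$ takes values in $K$. Since $N$ is open, Lemma 5.1 shows that the image of $\Psi$ has empty interior. Hence the real Jacobian of $\Psi$ vanishes identically:

$$\operatorname{Im}\big(\overline{v(t)}\,(\gamma'(t)+sv'(t))\big)=0.$$

This is affine in $s$, so $\operatorname{Im}(\bar vv')=\operatorname{Im}(\bar v\gamma')=0$. Thus $v$ has constant argument, and $\gamma$ runs along a line $\ell$ parallel to $v$.

After an affine change of variable, $\ell=\mathbb R$. Then $p'/p$ is real on an interval, so its poles and residues are symmetric under conjugation. These are the zeros of $p$ and their multiplicities. Moreover, $N$ preserves the circle $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$.

**Step II** *The axis contains no zero.* Choose a point $y$ on the arc $\gamma$. By (5), $N(I_y)$ is a nondegenerate connected subset of $K\cap\widehat{\mathbb R}$. It contains $N(y)$ and $N^2(y)$. Let $A$ be the component of $K\cap\widehat{\mathbb R}$ containing it. The connected set $N(A)\subset K\cap\widehat{\mathbb R}$ contains $N^2(y)$, so $N(A)\subset A$.

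Suppose $A\ne\widehat{\mathbb R}$. Then $A$ is a closed arc, which we identify with an interval $[s_0,s_1]$. The continuous self-map $N$ of $A$ has a fixed point $s_*$. Since $K$ contains no zero, $s_*$ corresponds to $\infty$ and is the only fixed point in $A$.

Orient the interval so that $s_*<s_1$. The multiplier at infinity is real and greater than $1$, so $N(s)>s$ just to the right of $s_*$. But $N(s_1)\le s_1$. The intermediate value theorem gives a second fixed point, a contradiction.

Thus $\widehat{\mathbb R}\subset K$, and $\ell$ is a zero-free axis. □

A Borel probability measure $\mu$ on $]0,1[$ has *full support* if it gives positive mass to every nonempty open subinterval.

**Theorem 5.1** *Let $\{\alpha_n\}$ be i.i.d. with a law $\mu$ of full support, and let $p$ be a nonconstant polynomial. Then we have the following:*

(a) *If $p$ has no zero-free axis and $x_0\in\mathbb C\setminus P$, then almost surely* (1) *either breaks down or converges to a zero.*

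(b) *If $\mu$ has no atoms, then* (1) *is almost surely well defined for each $x_0\in\mathbb C\setminus P$. It converges to a zero almost surely for every such $x_0$ if and only if $p$ has no zero-free axis.*

*Proof* If $p$ has only one distinct zero, then it has no zero-free axis and $N$ is an affine contraction towards that zero. The assertions are then immediate. Assume that $p$ has at least two distinct zeros.

(a) Let $\pi(x)$ be the probability of entering $V$ from $x$ without breakdown. By Lemma 5.2, each $x\in\mathbb C\setminus P$ is led into $V$ by some finite list of parameters. The same is true for nearby points and nearby lists. Since $\mu$ has full support, $\pi$ has a positive lower bound near $x$. It therefore has one on each compact subset of $\mathbb C\setminus P$.

Consider the event that the orbit is well defined but never enters $V$. By Lemma 3.3(i), $\pi(x_n)\to0$ almost surely on this event. So the orbit visits each compact subset of $\mathbb C\setminus P$ only finitely often.

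By Lemma 3.1(iii), every visit to $\{|w|\ge R\}$ is followed by a visit to the compact annulus $\{R/5\le|w|\le R\}$, which misses $P$. Hence $\{x_n\}$ is bounded and all its limit points lie in $P$. Consequently $N(x_n)\to\infty$.

Almost surely $\alpha_n\ge1/2$ infinitely often. Along these indices $z_n\to\infty$, and so $x_{n+1}\to\infty$. This contradicts boundedness. The event therefore has probability zero, and Lemma 3.1(ii) gives (a).

(b) If $x_n\notin P$ is not a zero, then $\alpha\mapsto N_\alpha(x_n)$ is injective. Thus $z_n$ almost surely avoids the finite set $P\cup N^{-1}(P)$, and there is no breakdown. The equivalence follows from (a) and the observation after Definition 2.2. □

**Theorem 5.2** *Let $\{\alpha_n\}$ be i.i.d. with an arbitrary law $\mu$ on $]0,1[$. Then we have the following:*

(a) *If $\mu$ does not have full support, then almost every sequence fails to be generally convergent in all sufficiently large degrees.*

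(b) *If $\mu$ has full support, then almost every sequence is generally convergent in every degree. Its set of convergence contains an open subset of $\mathcal P_d\times\mathbb C$ of full Lebesgue measure.*

*Proof* Part (a) follows from Theorem 4.1. For (b), the case $d=1$ is trivial, so fix $d\ge2$.

Let $\mathcal G$ be the set of triples $(\{\alpha_n\},p,x_0)$ such that $p$ has simple zeros and (1) is well defined and converges to one of them. The radii of the discs in Lemma 3.1(ii) can be chosen uniformly near such a $p$. Entry into a disc takes finitely many steps. Hence $\mathcal G$ is open in the product topology.

If $d=2$, we may take $p(w)=w^2-1$. With $\sigma(w)=(w-1)/(w+1)$, we have $\sigma\circ N=\sigma^2$. The sets $\{|\sigma|\le r\}$, $r<1$, are convex. So $|\sigma(x_{n+1})|\le|\sigma(x_n)|^2$ in the right half-plane, and the left half-plane is symmetric. Thus every sequence gives convergence off a line.

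Let $d\ge3$. A polynomial with a zero-free axis has even degree, and its zeros are determined by the axis and $d/2$ points. These depend on $d+2<2d$ real parameters, so such polynomials form a null set.

For a fixed sequence and a fixed $p$ with simple zeros, only countably many $x_0$ lead to breakdown, because all the maps involved are nonconstant and rational. Theorem 5.1(a) and Fubini's theorem now show that $\mathcal G$ has full measure. Therefore its section at almost every sequence is open and of full measure. Intersecting over $d$ completes the proof. □

## 6 An Attracting Axis

One might expect a zero-free axis to spoil only a null set of starting points, as it does for quadratics. This is false.

**Theorem 6.1** *Let $\{\alpha_n\}$ be i.i.d. and uniform on $]0,1[$. There is a real polynomial $p$, positive on $\mathbb R$, with the following property. For almost every sequence there is $\rho>0$ such that every orbit of* (1) *starting in the complex disc $B_\rho(1)$ is well defined and has imaginary part tending to $0$. None of these orbits converges to a zero of $p$.*

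For a large integer $m$, define

$$p(x)=\frac12+k_m\int_0^x(x-t)(1-t^2)^{2m}\,dt,\qquad k_m^{-1}=\int_0^1(1-t^2)^{2m}\,dt.$$

Wallis' formula gives $c\sqrt m\le k_m\le C\sqrt m$. On $\mathbb R$, the polynomial $p$ is even, convex and at least $1/2$. The map $N$ is odd, and its only real pole is a simple pole at $0$. Since $N'=pp''/p'^2$, it maps $]0,\infty[$ increasingly onto $\mathbb R$. Put $G=\{x\in\mathbb R:1/8\le|x|\le1\}$.

**Lemma 6.1** *There are absolute constants $c_0,C_0>0$ such that, for all large $m$ and real $x\ne0$, we have the following:*

(i) *If $|x|\le1$, then $I_x$ has length at least $1/2$ and $|N(x)|\le\max\{1,C_0/(\sqrt m|x|)\}$.*

(ii) *If $x\ge1$, then $-1/2\le N(x)\le(1-c_0/m)x$.*

(iii) *$0\le N'(x)\le Cm\max\{1,x^{-2}\}$, and $N'\le e^{-cm}$ on $G$.*

(iv) *$cm\le N'\le Cm$ on the interval $Y=\{x>0:|N(x)|\le1/4\}$.*

*Proof* Let $x>0$. We have

$$N(x)=\frac{u(x)-1/2}{p'(x)},\qquad u(x)=\int_0^xtp''(t)\,dt=\frac{k_m\big(1+(x^2-1)^{2m+1}\big)}{4m+2}.$$

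For $x\le1$, the definitions give $0\le u\le C/\sqrt m$, $1/2\le p\le3/2$ and

$$c\min\{1,\sqrt m\,x\}\le p'(x)\le1,\qquad 1-p'(x)\le\frac{u(1)}x\le\frac C{\sqrt m\,x}.$$

In particular, $|N(x)|\le1/(2p'(x))$, and (i) follows. Since $p''=k_m(1-x^2)^{2m}$, we also obtain (iii) for $x\le1$.

For $x\ge1$, we have $p'\ge1$, so $N\ge-1/2$. On $[1,\sqrt2]$, we have $p''\le k_m$. For $x\ge\sqrt2$,

$$(xp'')'=\Big(1+\frac{4mx^2}{x^2-1}\Big)p''\le(8m+1)p''.$$

Hence $xp''\le Cmp'$ on $[1,\infty[$. Integrating $(xp')'\le Cmp'$ gives $xp'\le Cmp$, which proves (ii). Also $p\le1/2+xp'\le2xp'$, so $N'\le2xp''/p'\le Cm$. This completes (iii).

Finally, $p'\le1+u$ for all $x>0$. On $Y$ we therefore have $|u-1/2|\le(1+u)/4$, that is, $1/5\le u\le1$. For large $m$, this implies

$$m/2\le k_m(x^2-1)^{2m+1}\le4m+2,$$

and hence $1\le x^2-1\le2$. Thus $p''\ge m/4$ and $p'\le2$, so $N'\ge m/32$. The upper bound in (iv) follows from (iii). □

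*Proof of Theorem 6.1* Consider the real orbit with $x_0=1$, which almost surely avoids the pole. Let $g_k=\mathbf 1_{\{z_k\in G\}}$. We show that the strong contraction on $G$ outweighs all expansion elsewhere.

**Step I** *Visits near the pole are controlled by visits to $G$.* We claim that, for an absolute constant $\beta\in\,]0,1/8]$ and all large $m$, conditionally on $\alpha_0,\dots,\alpha_{k-1}$:

(A) The density of $z_k$ on $[-\beta,\beta]$ and the probability of $|z_k|\le1$ are at most $C\,\mathbb E_kg_k$.

(B) The density of $x_{k+1}$ on $[-\beta,\beta]$ and the probability of $|x_{k+1}|\le1$ are at most $C\,\mathbb E_kg_{k+1}$.

The point $z_k$ is uniform on $I=I_{x_k}$. If $I$ meets $[-1/8,1/8]$, then $|I\cap[-1,1]|\ge1/2$. Indeed, either $I\subset[-1,1]$ and Lemma 6.1(i) applies, or $I$ reaches $\pm1$. So $|I\cap G|\ge1/4$ in this case, and (A) follows.

By Lemma 6.1(iv), the density of $x_{k+1}$ on $[-1/4,1/4]$ is at most $C/(m|I|)$. It vanishes on $[-\beta,\beta]$ unless $N(I)$ meets $[-1/8,1/8]$, so suppose that it does. Parts (i) and (ii) of the lemma give $|I|\ge c/m$. By (iv), $I$ then meets $Y$ or $-Y$ in length at least $c/m$. The set where $|N|<\beta$ has length at most $C\beta/m$. Fixing $\beta$ small, we get

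$$\mathbb P_k(\beta\le|x_{k+1}|\le1)\ge\frac c{m|I|}.$$

Finally, whenever $\beta\le|x_{k+1}|\le1$ and $m$ is large, the next segment lies in $[-1,1]$ and has length at least $1/2$. Then $\mathbb E_{k+1}g_{k+1}\ge1/2$. This proves (B).

**Step II** *The frequency of visits to $G$.* Put

$$\varphi(x)=\log^+\frac{C_0}{\sqrt m|x|},\qquad H(x)=\varphi(x)+\frac{c_0}m\mathbf 1_{\{|x|\le1\}}.$$

Lemma 6.1(i) and (ii) give

$$\begin{aligned}\log^+|z_k|&\le\log^+|x_k|+\varphi(x_k),\\ \log^+|x_{k+1}|&\le\log^+|z_k|+\varphi(z_k)-\frac{c_0}m\big(1-\mathbf 1_{\{|z_k|\le1\}}-\mathbf 1_{\{|x_{k+1}|\le1\}}\big).\end{aligned}$$

For large $m$, the function $\varphi$ is supported in $[-\beta,\beta]$, and its integral is $2C_0/\sqrt m$. Summing from $x_0=1$, and then using (A), (B) and Lemma 3.3(ii), we obtain almost surely

$$\frac{c_0n}m\le\sum_{k<n}\big(H(z_k)+H(x_{k+1})\big)\le\frac C{\sqrt m}\sum_{k\le n}g_k+o(n).$$

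The second moments required by Lemma 3.3(ii) are bounded because the densities near $0$ are bounded. Hence

$$\liminf_{n\to\infty}\frac1n\sum_{k<n}g_k\ge\frac c{\sqrt m}.\tag{6}$$

Set $\Lambda_k=\max\{1,|x_k|^{-1},|z_k|^{-1}\}$. The same density bounds, with Lemma 3.3(ii) and the Borel–Cantelli lemma, give almost surely

$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\log\Lambda_k\le C,\qquad\log\Lambda_n=o(n).\tag{7}$$

**Step III** *A contracting complex disc.* We use the standard passage from a negative Lyapunov exponent to a stable neighbourhood.

The pole at $0$ is simple, the other poles are nonreal, and $N''$ is bounded near infinity. So there is $M=M(m)\ge1$ such that $N$ is holomorphic, with $|N''|\le M\Lambda_k^3$, within distance $1/(M\Lambda_k)$ of $x_k$ and of $z_k$.

Apply Taylor's formula and Lemma 6.1(iii) to the two half-steps in turn. If $M'=M'(m)$ is large enough and $|w-x_k|\le1/(M'\Lambda_k^5)$, then $|N_{\alpha_k}(w)-z_k|\le Cm\Lambda_k^2|w-x_k|$, and

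$$|T_{\alpha_k}(w)-x_{k+1}|\le L_k|w-x_k|,\qquad L_k=Cm^2\Lambda_k^4e^{-cmg_k}.\tag{8}$$

By (6) and (7),

$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\log L_k\le C\log m-c\sqrt m.$$

Fix $m$ so large that the right side is negative. Then almost surely $\Lambda_n^5\prod_{k<n}L_k\to0$, so

$$\rho=\inf_{n\ge0}\Big(M'\Lambda_n^5\prod_{k<n}L_k\Big)^{-1}>0.$$

By induction from (8), every orbit $\{w_n\}$ with $|w_0-1|<\rho$ is well defined and satisfies $|w_n-x_n|\le\rho\prod_{k<n}L_k\to0$. Since $x_n$ is real and $p$ has no real zero, the theorem follows. □

## 7 Examples

When the omitted interval is adjacent to $0$, an explicit polynomial gives a much better degree bound than Theorem 4.1.

**Example 7.1** Let $p(w)=(d-1)w+(1-w)^d$, and suppose $\alpha_n\ge4(\log d)/d$ for all $n$. Here

$$N(w)=-\frac{(1-w)^{d-1}\big(1+(d-1)w\big)}{d-1-d(1-w)^{d-1}}.$$

If $|x_n|\le d^{-3}$, then $y_n=1+O(1/d)$ and $z_n=\alpha_n+O(1/d)$. Thus $|1-z_n|^{d-1}=O(d^{-4})$, and so $|x_{n+1}|=O(d^{-4})$. For large $d$, an orbit starting in $B_{d^{-3}}[0]$ therefore stays there, although $p=1+O(d^{-2})$ on this disc.

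The next example shows that independence in Theorem 5.2(b) cannot be replaced by equidistribution.

**Example 7.2** Let $\theta\in\,]0,1/3[$ be irrational, and let $\alpha_n$ be the fractional part of $(n+1)\theta$. Put $\tau=\min\{2\theta,1-2\theta\}>\theta$. By Runge's theorem, we can approximate $w-1$ near $[0,\theta]$ and $w$ near $[\tau,1]$. As in Sect. 4, for small $\varepsilon>0$ this gives an open set of polynomials in every large degree with

$$N([0,\theta]^\varepsilon)\subset B_\varepsilon(1),\qquad N([\tau,1]^\varepsilon)\subset B_\varepsilon(0).$$

Start in $B_\varepsilon(1)$. We claim that $x_n\in B_\varepsilon(1)$ when $\alpha_n\in[\theta,2\theta[$, and $x_n\in B_\varepsilon(0)$ otherwise.

If this holds at $n$, then $z_n$ is within $\varepsilon$ of $1-\alpha_n$ in the first case, and of $\alpha_n$ in the second. So $x_{n+1}\in B_\varepsilon(1)$ if $\alpha_n<\theta$, and $x_{n+1}\in B_\varepsilon(0)$ otherwise. The condition $\alpha_n<\theta$ is equivalent to $\alpha_{n+1}\in[\theta,2\theta[$, which proves the claim. Both cases occur infinitely often, so the orbit diverges.

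Finally, Theorem 5.1 has no counterpart for real operator equations, even with a unique solution and an everywhere invertible derivative.

**Example 7.3** Identify $\mathbb R^2$ with $\mathbb C$, and let

$$F(w)=w(1+i|w|^2)^3,\qquad u=|w|^2.$$

Then $\det F'_w=(1+u^2)^2(1+7u^2)\ge1$. The map $F$ rotates and dilates each circle about $0$, and $|F(w)|$ increases with $|w|$. Thus it is a polynomial diffeomorphism whose only zero is $0$. For $\xi\in\mathbb C$,

$$F'_w(w\xi)=F(w)\Big(\xi+\frac{6u(u+i)}{1+u^2}\operatorname{Re}\xi\Big).$$

So the Newton map is $w\mapsto\lambda(u)w$, where

$$\lambda(u)=\frac{6u(u+i)}{1+7u^2},\qquad|\lambda(u)w|^2=\Phi(u):=\frac{36u^3(1+u^2)}{(1+7u^2)^2}.$$

The function $\Phi$ is increasing, because $\Phi'$ has the sign of $3-2u^2+7u^4$.

Suppose $u=|x_n|^2\ge2/3$. If $u\ge1$, then $\operatorname{Re}\lambda(u)\ge3/4$, so $|z_n|^2\ge9/16$. If $u\le1$, the squared distance from $0$ to the line through $1$ and $\lambda(u)$ is

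$$\frac{36u^2}{36u^2+(1+u^2)^2}\ge\frac45,$$

so $|z_n|^2\ge8/15$. In both cases,

$$|x_{n+1}|^2\ge\Phi(1/2)=\frac{90}{121}>\frac23.$$

Hence, if $|x_0|^2\ge2/3$, no parameter sequence in $[0,1]$ makes (1) converge to the solution.

## 8 Conclusions

The semilocal theory of the S-iteration process allows arbitrary parameters in $]0,1[$, but general convergence for complex polynomials of all degrees requires them to be dense. For i.i.d. parameters, full support of the law is both necessary and sufficient. Theorem 6.1 and Examples 7.2 and 7.3 show that the positive result extends neither to every polynomial, nor to every equidistributed sequence, nor to real systems. We have not optimized the exponent $49$ in Theorem 4.1, and the least degree in which a gap of length $\delta$ forces failure remains open.
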